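# Higher-Order Zero-Shot Conditional Samplers: Optimal Bias and the Impossibility of Exact Stable Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-shot conditional sampler steers an unconditional diffusion model toward a measurement without retraining. Liang, Ju, Liang and Shroff bounded the error of such samplers by a bias term, the accumulated score mismatch. They minimized it within one family of first-order samplers and proposed studying higher-order derivatives. We determine the minimax bias of all samplers that use the first $k$ derivatives of the unconditional log-density at the current point. Consider inpainting with $p$ observed coordinates and a $\lambda$-strongly log-concave prior of bounded condition number. Without measurement noise, the minimax bias is $\Theta(p/k^2)$. With noise variance $\sigma_y^2$, it is $p(1+\lambda\sigma_y^2)^{-k}$ up to powers of $k$, so the order needed for small bias is $(1+o(1))\log p/\log(1+\lambda\sigma_y^2)$. Geometric decay also holds for a class of multimodal priors. We then show that the bias reaches the generated distribution: no stable sampler of finite order produces the true posterior, at any noise level, even for nearly Gaussian priors in two dimensions. Without noise and in fixed dimension, the best output KL divergence of a stable sampler is $\Theta(k^{-2})$.

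## 1 Introduction

Diffusion models [1] are widely used as priors for inverse problems. Sampling from the posterior requires the score of the noised conditional distribution, while training supplies only the unconditional score. *Zero-shot* samplers fill this gap with a formula. DDNM [2] uses the unconditional score alone. DPS [3] and Tweedie moment projection [4] also use its Jacobian.

Liang, Ju, Liang and Shroff [5] treated zero-shot sampling as a problem of score mismatch. Their KL bound contains a term $\mathcal W_{\rm bias}$ that survives as the number of steps grows. They found the sampler that minimizes this term among those that keep the unconditional score in the unobserved directions, and called it BO-DDNM. Their bound on its bias is of order $d$. They closed by proposing the study of samplers that use higher-order derivatives.

This leaves two questions. (i) How small can the bias be made with derivatives up to order $k$, and how must $k$ grow with the dimension? (ii) Since $\mathcal W_{\rm bias}$ only bounds the output error from above, could a well-designed formula make its mistakes cancel and produce the exact posterior? We answer the first question for strongly log-concave priors and the second for stable samplers.

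### 1.1 Our Contributions

**Samplers with Vanishing Bias:** Under measurement noise, we construct an order-$k$ sampler with bias $O(pk^4(1+\lambda\sigma_y^2)^{-k})$ for every measurement matrix of norm at most one (Theorem 1). For noiseless inpainting, an explicit polynomial regression sampler has bias $O(p/k^2)$ (Theorem 2). Neither bound depends on $d$.

**Bias Optimality at Every Order:** We prove matching lower bounds for all order-$k$ samplers, with no restriction on how the derivatives are used (Theorem 3). They identify the noiseless rate up to constants, and the exact base of the exponential rate under noise.

**Impossibility of Exact Stable Guidance:** We prove a lower bound on the error of the *output* distribution that is uniform in the number of steps (Theorem 4). It covers every finite order and every noise level, and it includes DDNM, BO-DDNM, DPS and moment projection. Without noise, its dependence on $k$ is optimal.

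### 1.2 Related Work

**Zero-shot Samplers:** Aghapour, Bayraktar and Cohen [6] bound the mismatch of a first-order projection sampler by a conditional mutual information. Like [5], this is an upper bound for one design. Other provable samplers change the reverse update itself, for example by adding Markov chain steps [7, 8, 9]. Our lower bounds do not apply to them. Gupta et al. [10] prove that posterior sampling is hard for a cryptographic prior. Our lower bounds concern a narrower class of algorithms, but they are unconditional and hold for nearly Gaussian priors. We know of no earlier rates in the order $k$, and no earlier output lower bound for general guidance formulas.

**Moments and Polynomial Approximation:** Derivatives of the log-density encode posterior moments [11], and moment comparison is a standard tool for Gaussian mixtures [12]. The recent paper [13] argues along the heat flow to bound distances between regular high-dimensional distributions with $m$ equal moments by powers of $1/m$. Theorem 1 rests on a comparison of this kind for conditional means under partial observation, with the sharp geometric base. Bizeul [14] proved Gaussian-rate polynomial approximation of Lipschitz functions under strongly log-concave measures. Our Lemma 3 is a second-order variant, for which we claim no novelty.

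**Frequency Functions:** Both upper bounds use a Rayleigh quotient along stochastic localization [15]. Its monotonicity for log-concave measures is due to Klartag and Putterman [16]. Allowing a potential term and comparing the quotient with an order of vanishing are ideas from unique continuation [17, 18].

## 2 Problem Setup

### 2.1 Background of Conditional DDPMs

Let $X_0\sim Q_0$ on $\mathbb R^d$, and observe
$$Y=HX_0+\sigma_y n,\qquad n\sim\mathcal N(0,I_p),\qquad \|H\|\le1 .$$
*Inpainting* means $H=(I_p\ \ 0)$ with $p<d$. Its last $d-p$ coordinates are called *hidden*.

**Forward Process:** Let $X_t=\sqrt{\bar\alpha_t}X_0+\sqrt{1-\bar\alpha_t}\,W_t$ be the usual forward chain, with $\bar\alpha_t=\prod_{i\le t}\alpha_i$. Put $v_t=(1-\bar\alpha_t)/\bar\alpha_t$ and $\tau_t=1/v_t$. We use geometric schedules, $v_t=(1+\eta)v_{t-1}$ for $t\ge2$.

The target $Q_{t|y}$ is the law of $X_t$ given $Y=y$. For $\sigma_y>0$ we do not use the closed form in [5, Section 2.3], which treats $n$ as independent of $X_0$ after conditioning on $Y$.

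**Reverse Process:** Given an estimate $D_t(x,y)$ of $\mathbb E[X_0\mid X_t=x,Y=y]$, draw $x_T\sim\mathcal N(0,I_d)$ and iterate
$$x_{t-1}=\frac{x_t+(1-\alpha_t)g_t}{\sqrt{\alpha_t}}+\sigma_tz_t,\qquad g_t=\frac{\sqrt{\bar\alpha_t}D_t(x_t,y)-x_t}{1-\bar\alpha_t},\qquad \sigma_t^2=\frac{1-\alpha_t}{\alpha_t},\tag{1}$$
with independent standard Gaussians $z_t$. We stop at $x_1$ and call its law $P_{1|y}$.

### 2.2 Zero-Shot Samplers of Order $k$

For $\tau>0$, let $X^{(\tau)}$ be the noised variable with $\bar\alpha=\tau/(1+\tau)$, and let $q_\tau$ be its density.

**Definition 1 (Order).** A sampler has *order $k$* if $D_t$ is the value at $\tau=\tau_t$ of a universally measurable function
$$D\big(\tau,x,y,\nabla\log q_\tau(x),\dots,\nabla^k\log q_\tau(x)\big).$$
The function may depend on $H$, on $\sigma_y$ and on the class of priors.

Let $\mu_{\tau,x}$ be the law of $X_0$ given $X^{(\tau)}=x$. Up to a known quadratic and a rescaling, $\log q_\tau(x+\cdot)-\log q_\tau(x)$ is the cumulant generating function of $\mu_{\tau,x}$. Hence an order-$k$ sampler sees exactly the moments of $\mu_{\tau,x}$ up to degree $k$. We take the derivatives to be exact, since our subject is the bias.

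### 2.3 Performance Metrics

Define
$$e(\tau)=\mathbb E\big\|\mathbb E[X_0\mid X^{(\tau)},Y]-D\big\|^2,\qquad \mathcal B(D,Q_0)=\int_0^\infty e(\tau)\,d\tau .$$
Let $\Delta_t$ be the true conditional score minus $g_t$. By Tweedie's formula, the bias term of [5], averaged over $Y$, is
$$\mathcal W_{\rm bias}=\sum_{t=2}^T(1-\alpha_t)\,\mathbb E\|\Delta_t\|^2=\sum_{t=2}^T(\tau_t-\tau_{t+1})\,e(\tau_t).$$
This is a Riemann sum for $\mathcal B$, which we call the *bias*.

**Proposition 1.** For every sampler and every prior with finite second moment,
$$\mathbb E_Y\mathrm{KL}(Q_{1|Y}\|P_{1|Y})\le\frac12\mathcal W_{\rm bias}+\frac{\eta d}{2}\Big(1+\log\frac{v_T}{v_1}\Big)+\frac{\mathbb E\|X_0\|^2+d}{2v_T}.$$
The averaged KL divergence between the whole trajectories lies between $\frac12\mathcal W_{\rm bias}$ and the right-hand side.

Each upper bound on $\mathcal B$ below comes from a decreasing majorant of $e$. It therefore also bounds $\mathcal W_{\rm bias}$ on every geometric schedule.

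## 3 Higher-Order Zero-shot Samplers

### 3.1 Technical Assumptions

We consider two classes of priors.

**Assumption 1 (Strong Log-Concavity).** The class $\mathcal S(\lambda,\kappa)$ consists of the densities $e^{-\Phi}$ with $\Phi\in C^2$ and $\lambda I\preceq\nabla^2\Phi\preceq\kappa\lambda I$. The class $\mathcal S(\lambda,\infty)$ consists of all $\lambda$-strongly log-concave densities.

**Assumption 2 (Bounded Posterior Covariance).** The class $\mathcal L(L)$ consists of the priors with finite Laplace transform such that, for all $\tau,s\ge0$ and $z\in\mathbb R^d$, the probability measure proportional to
$$\exp\big(z^\top x-\tau\|x\|^2/2-s\|Hx\|^2/2\big)\,Q_0(dx)$$
has covariance at most $\frac{L}{1+\tau}I$.

Assumption 2 allows many modes. Any mixture of Gaussians with covariance $\varsigma^2I$ and means in a ball of radius $R_0$ satisfies it with $L=(\varsigma^2+R_0^2)\max\{1,\varsigma^{-2}\}$. For inpainting, so does any product of such mixtures.

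### 3.2 Two Samplers

**Moment Completion:** Given $(\tau,x)$ and the $k$ derivatives, choose any prior $Q'$ in the class that has the same derivatives at $(\tau,x)$. Return $\mathbb E_{Q'}[X_0\mid X^{(\tau)}=x,Y=y]$. The choice of $Q'$ is made without looking at $y$. It can be made universally measurable by the Jankov–von Neumann theorem.

**Polynomial Regression:** Return the best least-squares predictor of $X_0$ among polynomials in $Y$ of degree at most $\lfloor k/2\rfloor$, computed under $X_0\sim\mu_{\tau,x}$. The normal equations involve only moments of degree at most $k$. For $k=2$ this is the conditional mean under the Gaussian approximation of [4].

The second sampler solves one linear system per step. We make no claim about the running time of the first.

### 3.3 Convergence Bounds

Unless stated otherwise, $c$ and $C$ denote positive universal constants.

**Theorem 1 (Noisy Measurements).** Let $\sigma_y>0$ and $\|H\|\le1$. Moment completion of order $k$ satisfies the following bounds.

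(a) On $\mathcal S(\lambda,\infty)$, if $k\ge4/(\lambda\sigma_y^2)$, then
$$\mathcal B\le C\,p\,k^4\,(1+\lambda\sigma_y^2)^{-k}.$$

(b) On $\mathcal L(L)$, put $b=\max\{1,L/\sigma_y^2\}$ and $\nu=ke^{-2b}/2$. If $\nu\ge6b^2$, then $\mathcal B\le Lp\,2^{-\nu}$.

**Theorem 2 (Noiseless Inpainting).** Let $\sigma_y=0$, $H=(I_p\ \ 0)$ and $k\ge2$. On $\mathcal S(\lambda,\kappa)$, polynomial regression of order $k$ satisfies
$$\mathcal B\le C\kappa^2(\kappa-1)^2\,\frac p{k^2}.$$

Thus any fixed bias per measurement is reached at an order that does not depend on $p$ or $d$.

## 4 Limits of Zero-shot Samplers

Throughout this section, $H=(I_p\ \ 0)$.

### 4.1 Bias Optimality

**Theorem 3 (Minimax Lower Bounds).** Let $d\ge2p$ and $k\ge2$. Every order-$k$ sampler satisfies
$$\sup_{Q_0\in\mathcal S(\lambda,2)}\mathcal B(D,Q_0)\ \ge\ \begin{cases}c\,p\,k^{-2}&\text{if }\sigma_y=0,\\[2pt] c\,p\,k^{-10}(1+\lambda\sigma_y^2)^{-k-1}&\text{if }\sigma_y>0\text{ and }p\ge4(k+1)^2.\end{cases}$$

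For fixed $2\le\kappa<\infty$, polynomial regression is therefore minimax optimal up to a constant without noise. With noise, fix $\lambda\sigma_y^2$ and a target bias, and let $p\to\infty$. Theorems 1 and 3 show that the least sufficient order is
$$k=(1+o(1))\,\frac{\log p}{\log(1+\lambda\sigma_y^2)} .$$

### 4.2 Bias of the Generated Distribution

Theorem 3 concerns trajectories. To bound the output error from below, we require that a small change in the moments causes a small change in the estimate. We need this only near the standard Gaussian prior $\gamma$.

Put $\bar\beta_t=1-\bar\alpha_t$ and $\Xi=(X_0-\sqrt{\bar\alpha_t}x)/\sqrt{\bar\beta_t}$. Under the prior $\gamma$, the vector $\Xi$ is standard Gaussian given $X_t=x$. For another prior, measure the change in its first $k$ moments by
$$m_k(t,x)=\sup\big\{\mathbb E[\pi(\Xi)\mid X_t=x]:\ \deg\pi\le k,\ \mathbb E_\gamma\pi=0,\ \mathbb E_\gamma\pi^2=1\big\}.$$
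The *reference run* draws $Y$ under the prior $\gamma$ and runs (1) with the derivatives of that prior. Write $D^{Q_0}_t$ for the estimate computed from the derivatives of $Q_0$.

**Definition 2 (Stability).** Let $\Gamma\ge1$. An order-$k$ sampler is *$\Gamma$-stable* on a schedule if the following hold.

(a) The hidden coordinates of $D^\gamma_t(x,y)$ equal those of $\sqrt{\bar\alpha_t}x$.

(b) For every $t\ge2$ and every prior with $\frac12\le dQ_0/d\gamma\le\frac32$, there is a function $w$ such that
$$\|D^{Q_0}_t(x,y)-D^\gamma_t(x,y)\|\le w(x,y)\sqrt{\bar\beta_t}\;m_k(t,x)$$
and $\mathbb E\,w(x_t,Y)^2\le\Gamma^2$ along the reference run.

Under the prior $\gamma$, the measurement says nothing about the hidden coordinates. Condition (a) says that the sampler then leaves them unguided.

Every sampler of the form studied in [5] is $1$-stable when its correction term does not depend on the prior. This includes DDNM and BO-DDNM. For $\sigma_y>0$, DPS with the Gaussian likelihood weight and moment projection take the form
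$$D=M+\Sigma H^\top K^{-1}(y-HM),\qquad K=\sigma_y^2I\ \text{ or }\ K=H\Sigma H^\top+\sigma_y^2I,$$
where $M$ and $\Sigma$ are the mean and covariance of $\mu_{\tau_t,x}$. Changing the prior moves $M$ by at most $\sqrt{\bar\beta_t}\,m_2$ and $\Sigma$ by at most $C\bar\beta_tm_2$. The reference run is a linear recursion with bounded second moments. So both samplers are stable on fine schedules, with $\Gamma$ depending only on $p$ and $\sigma_y$.

**Theorem 4 (No Stable Sampler Is Exact).** Let $d>p\ge1$, $k\ge1$, $\Gamma\ge1$ and $0\le\sigma_y\le\bar\sigma$. There are two priors in $\mathcal S(\frac12,4)$ and a number $\eta_0>0$ with the following property. On every schedule with $\eta,v_1\le\eta_0$, every $\Gamma$-stable order-$k$ sampler satisfies
$$\mathbb E_Y\mathrm{KL}(Q_{1|Y}\|P_{1|Y})\ \ge\ c\,\Gamma^{-C}\,k^{-2}\,e^{-C\sigma_y^2k}$$
for at least one of the two priors. Here $c$ and $C$ depend only on $\bar\sigma$.

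The error already appears in the law of one hidden coordinate, and more steps do not reduce it. The next result shows that the factor $k^{-2}$ is sharp.

**Proposition 2.** Let $\sigma_y=0$ and $k\ge2$. Polynomial regression is $4$-stable whenever $\eta$ and $1/v_T$ are small enough in terms of $k$ and $p$.

Combine this with Proposition 1 and Theorems 2 and 4. For noiseless inpainting in fixed dimension, the best worst-case asymptotic output divergence of a $4$-stable order-$k$ sampler on $\mathcal S(\frac12,4)$ is $\Theta(k^{-2})$. Under noise, the exponents in Theorems 1 and 4 agree up to a constant factor, but we do not prove that moment completion is stable.

## 5 Proof Sketch of Theorem 4

The full proof is in Appendix G. Let $u$ be an observed coordinate and $v$ a hidden one.

**Step 1: Perturbing one tail and testing the other.** Multiply the Gaussian prior by $1+\varepsilon\cos(\Omega u)$ on the region $v\ge a$. Through the normalizing constant, this changes the posterior mass of the distant region $v\le-a$. An exact sampler must reproduce the change.

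**Step 2: Linearizing the output.** A likelihood ratio expansion writes the change in the output as a sum over steps. Each term is a change in the drift, multiplied by the influence of that step on the event $v\le-a$.

**Step 3: Bounding every step.** At high noise, the first $k$ moments barely register the oscillation. At low noise, they register it only near $v\ge a$, from where the trajectory almost never reaches $v\le-a$. For suitable $a$ and $\Omega$, the sum over all steps is smaller than the true change.

## 6 Conclusion

We determined the optimal bias of zero-shot samplers as a function of the number of derivatives, and showed that no stable sampler of finite order is exact. Two questions remain open: whether an explicit sampler attains the sharp geometric rate, and what the optimal rates are when the derivatives are estimated.

## References

[1] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

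[2] Y. Wang, J. Yu, J. Zhang. Zero-shot image restoration using denoising diffusion null-space model. ICLR, 2023.

[3] H. Chung, J. Kim, M. McCann, M. Klasky, J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. ICLR, 2023.

[4] B. Boys, M. Girolami, J. Pidstrigach, S. Reich, A. Mosca, Ö. D. Akyildiz. Tweedie moment projected diffusions for inverse problems. TMLR, 2024.

[5] Y. Liang, P. Ju, Y. Liang, N. Shroff. Theory on score-mismatched diffusion models and zero-shot conditional samplers. arXiv:2410.13746.

[6] A. Aghapour, E. Bayraktar, A. Cohen. Conditional diffusion under linear constraints: Langevin mixing and information-theoretic guarantees. arXiv:2605.05387.

[7] X. Xu, Y. Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. arXiv:2403.17042.

[8] Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324.

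[9] Y. Jiao, N. Li, C. Cai, Y. Chen, G. Li. Provable diffusion-based posterior sampling for linear inverse problems via DDIM. arXiv:2607.19333.

[10] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

[11] C. Meng, Y. Song, W. Li, S. Ermon. Estimating high order gradients of the data distribution by denoising. NeurIPS, 2021.

[12] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.

[13] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

[14] P. Bizeul. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

[15] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[16] B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

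[17] S. Agmon, L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. Comm. Pure Appl. Math., 1967.

[18] C.-C. Poon. Unique continuation for parabolic equations. Comm. PDE, 1996.

[19] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

# Appendix

## A Notations and Standard Facts

The letter $G$ denotes a standard Gaussian vector, and $x^i$ is the $i$-th coordinate of $x$. Matrix norms are operator norms unless marked $F$ for Frobenius. We use the following facts.

**Brascamp–Lieb and Prékopa:** If $\Phi-\frac12x^\top Ax$ is convex with $A\succ0$, then $e^{-\Phi}$ has covariance at most $A^{-1}$ and Poincaré constant at most $\|A^{-1}\|$. Marginals of an $a$-strongly log-concave measure are $a$-strongly log-concave.

**Bernstein:** If all frequencies of a trigonometric polynomial $f$ have norm at most $\Omega$, then $\|\nabla f\|\le\Omega\|f\|_\infty$ and $\|\nabla^2f\|\le\Omega^2\|f\|_\infty$ everywhere.

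**Hermite polynomials:** The orthonormal Hermite polynomials satisfy
$$\mathbb E[e^{i\omega G}h_j(G)]=\frac{(i\omega)^je^{-\omega^2/2}}{\sqrt{j!}},\qquad\sum_{j\ge0}\theta^jh_j(z)^2=\frac{e^{\theta z^2/(1+\theta)}}{\sqrt{1-\theta^2}}\quad(0<\theta<1).\tag{2}$$
A polynomial of degree at most $k$ satisfies $\|\pi\|_{L^4(\gamma)}\le3^{k/2}\|\pi\|_{L^2(\gamma)}$.

## B Proof of Proposition 1

Discretization bounds linear in $d$ are due to [19]. We include a short proof for (1).

By the chain rule, the trajectory divergence is the initial divergence plus the expected one-step divergences. By convexity, the initial divergence averages to at most $(\mathbb E\|X_0\|^2+d)/(2v_T)$.

Fix $y$ and rescale to $\tilde X_t=X_t/\sqrt{\bar\alpha_t}$. Step $t$ of (1) is then Gaussian with variance $\delta_t=v_t-v_{t-1}$ and mean $\tilde x_t+(\delta_t/v_t)(D_t-\tilde x_t)$. Its divergence splits exactly into $\frac12(1-\alpha_t)\mathbb E\|\Delta_t\|^2$ and the divergence from the Gaussian with the correct mean.

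Let $\mathsf h_t$ and $J_t$ be the entropy and Fisher information of $\tilde X_t$ given $y$. Given $\tilde X_t$, the variable $\tilde X_{t-1}$ has conditional entropy $\mathsf h_{t-1}-\mathsf h_t+\frac d2\log(2\pi e\delta_t)$ and mean total variance $d\delta_t-\delta_t^2J_t$. So the second part equals
$$\mathsf h_t-\mathsf h_{t-1}-\tfrac12\delta_tJ_t\le\tfrac12\eta\,v_{t-1}(J_{t-1}-J_t),$$
where we used de Bruijn's identity and the monotonicity of $J$. Summing by parts with $J_t\le d/v_t$ gives at most $\frac{\eta d}2(1+\log(v_T/v_1))$. Data processing gives the bound at time $1$. ∎

## C Auxiliary Lemmas

Let $X\sim\mu$, and define the tilts
$$\mu^{s,z}(dx)\propto e^{z^\top Hx-s\|Hx\|^2/2}\mu(dx).$$
Assume that these measures and all their linear tilts have uniformly bounded covariance. Let $m(s,z)$ and $K(s,z)$ be the mean and covariance of $HX$ under $\mu^{s,z}$. Assume $K\preceq\ell(s)I$ with $\ell$ continuous, and put $\Lambda(s)=\int_0^s\ell$.

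Let $Z_s=sHX+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion. The law of $X$ given the path up to time $s$ is $\mu^{s,Z_s}$. The process $Z$ has generator $\mathcal G=\frac12\Delta+m^\top\nabla$, and $\nabla m=K$. The density $\varrho_s$ of $Z_s$ satisfies $-\nabla^2\log\varrho_s=I/s-K$.

Call a function on $[0,S]\times\mathbb R^p$ *tame* if it is smooth and each derivative grows at most polynomially in $z$, uniformly in $s$. If $\psi$ has polynomial growth, then $u(s,z)=\int\psi\,d\mu^{s,z}$ is tame. Indeed, its derivatives are joint cumulants under the tilt. The covariance bound makes the tilts uniformly sub-Gaussian around means that are Lipschitz in $z$ and continuous in $s$. Moreover $(\partial_s+\mathcal G)u=0$, because $u$ is a ratio of two solutions of $(\partial_s+\frac12\Delta)f=0$.

**Lemma 1.** Let $u$ be tame and vector valued, with $(\partial_s+\mathcal G)u=-F$ and $\|F\|\le\phi(s)\|u\|$ for a continuous $\phi$. Put
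$$A=\mathbb E\|u(s,Z_s)\|^2,\qquad B=\mathbb E\|\nabla u(s,Z_s)\|_F^2,\qquad R=B/A .$$
Suppose $A(s)=O(s^k)$ as $s\to0$. Then either $A\equiv0$ or $A>0$ on $(0,S]$. In the second case, $|(\log A)'-R|\le2\phi$, and
$$\mathsf N(s)=se^{\Lambda(s)}R(s)+\int_0^sre^{\Lambda(r)}\phi(r)^2\,dr$$
is nondecreasing and at least $k$.

*Proof.* Sum over the components of $u$ throughout. Differentiating the equation gives $(\partial_s+\mathcal G)\nabla u=-\nabla F-K\nabla u$. By Itô's formula,
$$A'=B-2\mathbb E\langle u,F\rangle,\qquad B'=\mathbb E\|\nabla^2u\|_F^2-2\mathbb E\langle\nabla u,K\nabla u\rangle-2\mathbb E\langle\nabla u,\nabla F\rangle .$$
Put $g=-(\Delta+\nabla\log\varrho_s^\top\nabla)u$. Integration by parts gives $B=\mathbb E\langle g,u\rangle$ and $\mathbb E\langle\nabla u,\nabla F\rangle=\mathbb E\langle g,F\rangle$. Bochner's formula gives
$$\mathbb E\|g\|^2=\mathbb E\|\nabla^2u\|_F^2+B/s-\mathbb E\langle\nabla u,K\nabla u\rangle .$$
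Wherever $A>0$, it follows that
$$AR'\ge\mathbb E\|g-Ru\|^2-2\mathbb E\langle g-Ru,F\rangle-(1/s+\ell)B\ge-\phi^2A-(1/s+\ell)B .$$
This is $\mathsf N'\ge0$. The bound on $(\log A)'$ follows from the formula for $A'$.

Suppose $A(s_1)>0$. Then $A$ stays positive after $s_1$, since $(\log A)'\ge-2\phi$. Before $s_1$ we have $(\log A)'\le\mathsf N(s_1)/s+2\phi$ as long as $A>0$. Hence $A(s)$ is at least a positive multiple of $s^{\mathsf N(s_1)}$ on $(0,s_1]$. This proves positivity. Comparing with $A=O(s^k)$ gives $\mathsf N(s_1)\ge k$. ∎

**Lemma 2.** The condition $A=O(s^k)$ holds in both of the following cases.

(i) $u$ is the difference of the means of $\mu^{s,z}$ and $\mu'^{\,s,z}$, where $\mu'$ satisfies the same covariance assumption and has the same moments as $\mu$ up to degree $k$.

(ii) $u=\int h\,d\mu^{s,z}$, where $h$ has polynomial growth and is orthogonal in $L^2(\mu)$ to all polynomials of degree less than $k$.

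*Proof.* Put $(s,z)=(r^2,r\zeta)$. The coefficient of $r^j$ in $e^{r\zeta^\top Hx-r^2\|Hx\|^2/2}$ is a polynomial of degree $j$ in $x$. In both cases, the Taylor coefficients of $r\mapsto u(r^2,r\zeta)$ of order less than $k$ therefore vanish. By tameness, $\|u(r^2,r\zeta)\|$ is at most $r^k$ times a polynomial in $\|\zeta\|$. Finally, $\zeta=Z_s/\sqrt s$ has bounded moments as $s\to0$. ∎

## D Proof of Theorem 1

Fix $(\tau,x)$. Let $\mu=\mu_{\tau,x}$, and let $\mu'$ be the corresponding measure for the chosen prior $Q'$. They have the same moments up to degree $k$.

Let $M$ and $M'$ be the means of their tilts, with covariances $\Sigma$ and $\Sigma'$, and put $W=M-M'$. The pair $(X_0,Y/\sigma_y^2)$ has the law of $(X,Z_s)$ at $s=\sigma_y^{-2}$. So the conditional error of the sampler is $\mathbb E\|W(s,Z_s)\|^2$ at this $s$.

The function $M$ solves $(\partial_s+\mathcal G)M=0$, and $M'$ solves the same equation with drift $HM'$ in place of $HM$. Since $\nabla M'=\Sigma'H^\top$,
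$$(\partial_s+\mathcal G)W=-\Sigma'H^\top HW,\qquad\nabla W=(\Sigma-\Sigma')H^\top.\tag{3}$$
We may assume $W\not\equiv0$.

**Part (a).** Put $a=\lambda+\tau$ and multiply $X$ by $\sqrt a$. Both measures become $1$-strongly log-concave, and the relevant time becomes $s_0=1/(a\sigma_y^2)$. Put $S=k/4$, so that $s_0\le S$.

By Brascamp–Lieb, $\Sigma,\Sigma'\preceq(I+sH^\top H)^{-1}$. With $\ell(s)=1/(1+s)$, this gives
$$\|H\Sigma H^\top\|\le\ell,\qquad\|\Sigma H^\top\|^2\le\|\Sigma\|\,\|H\Sigma H^\top\|\le\ell,$$
and the same bounds for $\Sigma'$. Take
$$u=\big(HW,\ W/\sqrt{1+S}\big).$$
By (3) and Lemma 2, Lemma 1 applies on $[0,S]$ with $\phi=\sqrt2\,\ell$. Also $B\le5p\ell^2$. Since $e^\Lambda=1+s$, we obtain
$$R\ge\frac{k-2s}{s(1+s)},\qquad(\log A)'\ge\frac k{s(1+s)}-\frac5{1+s}.$$
The first bound gives $R(S)\ge2/(1+S)$, and hence $(1+S)A(S)\le5p/2$. Integrate the second bound from $s_0$ to $S$ and use $(1+1/S)^k\le e^4$:
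$$\mathbb E\|W(s_0,Z_{s_0})\|^2\le(1+S)A(s_0)\le Cp\Big(\frac{s_0}{1+s_0}\Big)^k\Big(\frac{1+S}{1+s_0}\Big)^5 .$$
Undoing the scaling and averaging over $x$ gives
$$e(\tau)\le Cpk^5\sigma_y^2\big(1+(\lambda+\tau)\sigma_y^2\big)^{-k-1}.$$
Integration over $\tau$ proves (a).

**Part (b).** Multiply $X$ by $\sqrt{(1+\tau)/L}$. Then $\Sigma,\Sigma'\preceq I$, and the relevant time satisfies $s_0\le b/(1+\tau)$. Apply Lemma 1 with $u=W$, $\ell=\phi=1$ and $S=2b$. On $(0,S]$,
$$(\log A)'\ge R-2\ge\frac{2\nu-s^2/2-2s}{s}\ge\frac\nu s .$$
Since $B\le p$, we have $A(S)\le pS/\nu\le p$. Hence $A(s_0)\le p\,(2(1+\tau))^{-\nu}$, and
$$e(\tau)\le Lp\,2^{-\nu}(1+\tau)^{-1-\nu}.$$
Integration proves (b). ∎

## E Proof of Theorem 2

**Lemma 3.** Let $\mu$ be $a$-strongly log-concave on $\mathbb R^p$. Let $f$ be a vector-valued $C^2$ function with $\|\nabla^2f\|_F\le K_0$ everywhere. For every $N\ge2$, some polynomial $\pi$ of degree less than $N$ satisfies $\|f-\pi\|_{L^2(\mu)}\le CK_0/(aN)$.

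*Proof.* Scale to $a=1$. Let $h$ be the residual of the best approximation, normalized to have norm one. The approximation error is $\mathbb E\langle h,f\rangle$.

Apply Lemma 1 with $H=I$, $\ell=1/(1+s)$, $\phi=0$, arbitrary $S$, and $u=\int h\,d\mu^{s,z}$. We have $A\le1$ and $A'\ge NA/(s(1+s))$, so
$$A(s)\le\Big(\frac s{1+s}\Big)^N\le e^{-N/(1+s)} .$$
The function $s(1+s)B=\mathsf NA$ is nondecreasing. Hence $sB(s)\le4\int_s^{2s}B\le4A(2s)$.

Put $s_i=2^i-1$, write $\mathbb E_i$ for conditioning on the path up to $s_i$, and define
$$T_i=\mathbb E_if+(\mathbb E_i\nabla f)(X-\mathbb E_iX).$$
The conditional law has Poincaré constant at most $2^{-i}$. Applying this twice gives, in $L^2$,
$$\|\nabla f-\mathbb E_i\nabla f\|\le2^{-i/2}K_0,\qquad\|f-T_i\|\le2^{-i}K_0,$$
with Frobenius norms for matrices.

Write $T_{i+1}-T_i=c_i+S_i(X-\mathbb E_{i+1}X)$, where $c_i=\mathbb E_{i+1}(T_{i+1}-T_i)$ and $S_i=\mathbb E_{i+1}\nabla f-\mathbb E_i\nabla f$. Their $L^2$ norms are at most $2^{1-i}K_0$ and $2^{-i/2}K_0$. Since $\nabla u$ is the conditional covariance of $h$ and $X$,
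$$\mathbb E\langle h,T_{i+1}-T_i\rangle\le2^{1-i}K_0\sqrt{A(s_{i+1})}+2^{-i/2}K_0\sqrt{B(s_{i+1})}\le4K_0\,2^{-i}e^{-N2^{-i-3}}.$$
Finally, $T_0$ is a fixed affine function, so it is orthogonal to $h$. Summing over $i\ge0$ gives $CK_0/N$. ∎

*Proof of Theorem 2.* Fix $(\tau,x)$ and split $X_0=(U,V)$ into observed and hidden parts. The regression reproduces $U$ exactly. Its error is therefore the error in approximating $f(u)=\mathbb E[V\mid U=u]$ under the $U$-marginal of $\mu_{\tau,x}$.

Put $a=\lambda+\tau$ and $w=(\kappa-1)\lambda$. The potential of $\mu_{\tau,x}$ is $a\|\cdot\|^2/2+\Psi$ with $0\preceq\nabla^2\Psi\preceq wI$. Condition on $U=u$. This law has Poincaré constant at most $1/a$. Let $\bar V$ and $\bar g$ be the centered versions of $V$ and $\nabla_u\Psi$. Then
$$\partial_{ij}f=-\mathrm{Cov}(V,\partial_{ij}\Psi)+\mathbb E[\bar V\bar g_i\bar g_j].$$

The first tensor has squared Frobenius norm at most $a^{-1}\sum_{i,j\le p}\mathbb E(\partial_{ij}\Psi)^2\le pw^2/a$.

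For the second, note that $\bar g$ is $w$-Lipschitz in $v$, so $\mathrm{Cov}(\bar g)\preceq(w^2/a)I$. For a matrix $E$ with $\|E\|_F=1$, the Poincaré inequality gives
$$\mathrm{Var}(\bar V^\top E\bar g)\le\frac2a\big(\mathbb E\|E\bar g\|^2+w^2\,\mathbb E\|E^\top\bar V\|^2\big)\le\frac{4w^2}{a^2}.$$
By duality and Cauchy–Schwarz, $\|\mathbb E[\bar g_i\bar V\bar g^\top]\|_F^2\le4w^4/a^3$ for each $i\le p$.

Thus $\|\nabla^2f\|_F^2\le8p\kappa^2w^2/a$. Lemma 3 with $N=\lfloor k/2\rfloor+1$ yields
$$e(\tau)\le\frac{Cp\kappa^2w^2}{k^2(\lambda+\tau)^3}.$$
Integration over $\tau$ completes the proof. ∎

## F Proof of Theorem 3

The bias and the product $\lambda\sigma_y^2$ are invariant under rescaling, so take $\lambda=1$. We draw the prior at random so that, even after its moments at one point are revealed exactly, its conditional mean remains uncertain.

### F.1 Reduction to a Gaussian variance

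Let $f$ be a centered stationary Gaussian trigonometric polynomial on $\mathbb R^n$. Assume that its frequencies have norm at most $\Omega$, where $\Omega\ge1$. Assume also that $\mathcal E=\{\|f\|_\infty\le K_0\}$ has probability at least $3/4$.

For $a\ge1$, put $\rho=1/(1+a\sigma_y^2)$ and
$$F(\xi)=\mathbb E_G\,f\Big(\frac{\sqrt\rho\,\xi+\sqrt{1-\rho}\,G}{\sqrt a}\Big),\qquad J=\big(\mathbb E_G[f(G/\sqrt a)\,\pi(G)]\big)_\pi ,$$
where $\pi$ ranges over the monomials of degree at most $k$.

**Lemma 4.** Let $0<\vartheta\le\frac12$. Suppose $\mathbb E_{\xi\sim\mathcal N(0,I_n)}\mathrm{Var}_f(F(\xi)\mid J)\ge V_0$ for every $a\in[1,1+2\vartheta]$. Then every order-$k$ sampler satisfies
$$\sup_{\mathcal S(1,2)}\mathcal B\ge c\,\lfloor p/n\rfloor\,\frac{\vartheta^3V_0}{K_0^2\Omega^4}.$$

*Proof.* Form $\lfloor p/n\rfloor$ disjoint blocks, each with $n$ observed coordinates $u$ and one hidden coordinate $v$. Give each block an independent copy of $f$ conditioned on $\mathcal E$, and the density proportional to
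$$e^{-(1+\vartheta)(\|u\|^2+v^2)/2}(1+\psi),\qquad\psi=\varepsilon f(u)\sin v,\qquad\varepsilon=\frac{\vartheta}{8K_0\Omega^2}.$$
The prior is the product of these densities, with the remaining coordinates standard Gaussian. We have $|\psi|\le1/16$, and Bernstein's inequality gives $\|\nabla^2\log(1+\psi)\|\le\vartheta$. So the prior lies in $\mathcal S(1,2)$.

Fix $\tau\le\vartheta$ and one block. Condition on the functions and data of the other blocks, which are independent of it. The data $(x,y)$ of this block have density at least $1/2$ with respect to their law when $\psi=0$. At the cost of a factor $2$, we draw them from that law, independently of $f$.

When $\psi=0$, the block given $x$ has law $\mathcal N((u_0,v_0),I/a)$ with $a=1+\vartheta+\tau$. Replace $f$ by $f(u_0+\cdot)$, which changes neither its law nor the event $\mathcal E$. Let $\xi=(y-u_0)/\sqrt{1/a+\sigma_y^2}$, a standard Gaussian independent of $x$.

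For the perturbed prior, the moments available to the sampler are functions of $x$ and $J$. The quantity to be estimated is
$$\mathbb E[v\mid x,y]=v_0+\frac{\varepsilon F(\xi)\,a^{-1}e^{-1/(2a)}\cos v_0}{1+\varepsilon F(\xi)\,e^{-1/(2a)}\sin v_0}.$$
This is a monotone function of $F(\xi)\in[-K_0,K_0]$, with slope at least $c\varepsilon|\cos v_0|$ in absolute value. Clip the sampler's estimate to the range of this function and invert. This yields $\hat F=\hat F(x,y,J)$ such that the squared error is at least $c\varepsilon^2\cos^2v_0\,(F(\xi)-\hat F)^2$ on $\mathcal E$.

Now use the unconditioned Gaussian law of $f$. Given $J$, the variable $F(\xi)$ is Gaussian, with a variance $V(\xi)$ that does not depend on the value of $J$. It lies within $\sqrt{V(\xi)}/4$ of $\hat F$ with conditional probability at most $1/5$. By Markov's inequality, $\mathbb P(\mathcal E\mid J)\ge1/2$ with probability at least $1/2$. Hence
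$$\mathbb E_f\big[\mathbf 1_{\mathcal E}\,(F(\xi)-\hat F)^2\big]\ge c\,V(\xi).$$

Since $v_0$ is a centered Gaussian, $\mathbb E\cos^2v_0\ge1/2$. Each block therefore contributes at least $c\varepsilon^2V_0$ to the average of $e(\tau)$ over priors. Sum over the blocks and integrate over $\tau\in(0,\vartheta]$. ∎

### F.2 The noiseless case

Take $n=1$ and $\vartheta=\frac12$. Put $\omega_l=l/\sqrt k$ for $0\le l\le k$, and $\Omega=5\sqrt k$. With independent standard Gaussian coefficients, let
$$f(u)=\frac1k\sum_{l=0}^k\big(g_l\cos\omega_lu+g_l'\sin\omega_lu\big)+g\cos\Omega u+g'\sin\Omega u .$$
Then $\mathbb E\|f\|_\infty\le3\sqrt2$, so we may take $K_0=17$.

Here $F(\xi)=f(u)$ with $u=\xi/\sqrt a$. By (2), a linear combination of the functionals in $J$ maps $e^{i\omega\cdot}$ to $\pi(\omega)e^{-\omega^2/(2a)}$ for a complex polynomial $\pi$ of degree at most $k$. So for some such $\pi$,
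$$\mathrm{Var}(f(u)\mid J)=\frac1{k^2}\sum_{l=0}^k\big|e^{i\omega_lu}-\pi(\omega_l)e^{-\omega_l^2/(2a)}\big|^2+\big|e^{i\Omega u}-\pi(\Omega)e^{-\Omega^2/(2a)}\big|^2 .$$

Suppose this is less than $1/4$. Then $|\pi(\omega_l)|\le(1+k/2)e^{k/2}\le e^k$ for all $l$. Lagrange interpolation at these nodes gives
$$|\pi(\Omega)|\le e^k\,\frac{(10k)^k}{k!}\le(10e^2)^k .$$
Since $a\le2$, it follows that $|\pi(\Omega)|e^{-\Omega^2/(2a)}\le(10e^{-17/4})^k<1/2$. The last term of the variance then exceeds $1/4$, a contradiction.

So $V_0=1/4$ is admissible, and Lemma 4 gives $cp/k^2$.

### F.3 The noisy case

Put $j=k+1$, $n=4j^2$, $\omega^2=j/n$ and $\vartheta=1/(2k)$. With independent standard Gaussians $g_S$, let
$$f(u)=\sum_{S\subseteq[n]}g_S\prod_{i\in S}\sin(\omega u^i)\prod_{i\notin S}\cos(\omega u^i).$$
Its covariance is $\prod_i\cos(\omega(u^i-\tilde u^i))$, so it is stationary with unit variance. Its frequencies have norm $\Omega=\sqrt j$.

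A grid with $7n$ points per period in each coordinate has covering radius at most $1/(2\Omega)$. By Bernstein's inequality, $\|f\|_\infty$ is at most twice the maximum of $|f|$ on this grid. A union bound allows $K_0=C\sqrt{n\log n}$.

For $|S|=j$, the coefficient of $F$ on the Hermite polynomial $\prod_{i\in S}\xi^i$ is
$$c_S=g_S\,(\rho\omega^2/a)^{j/2}\,e^{-j/(2a)} .$$
These are $\binom nj$ independent Gaussians with a common variance $\varsigma^2$. Conditioning on $r$ linear functionals lowers the sum of their variances by at most $r\varsigma^2$. Here $r=\binom{n+k}k$, and
$$\frac{\binom{n+k}k}{\binom nj}\le\frac j{n-k}\Big(\frac{n+k}{n-k}\Big)^k\le\frac{e^{2/3}}{3j}\le\frac12 .$$
Bessel's inequality and Stirling's formula now give
$$\mathbb E_\xi\mathrm{Var}(F(\xi)\mid J)\ge\frac12\binom nj\Big(\frac jn\Big)^je^{-j}\Big(\frac\rho a\Big)^j\ge\frac c{\sqrt k}\,(1+\sigma_y^2)^{-k-1}.$$
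The last step uses $\rho/a\ge a^{-2}(1+\sigma_y^2)^{-1}$ and $a\le1+1/k$.

Lemma 4 yields the lower bound $cp\,k^{-19/2}(\log k)^{-1}(1+\sigma_y^2)^{-k-1}$, which implies the claim. ∎

## G Proof of Theorem 4

### G.1 Step 1: The two priors and the test function

Put $\rho=1/(1+\sigma_y^2)$ and
$$\Omega^2=C_2(k+\log2\Gamma),\qquad a^2=4(1-\rho)\Omega^2+C_1\log2\Gamma .$$
The constants $C_2\ge C_1\ge1$ are chosen in Step 3. Note that $a^2\le5\Omega^2$.

Fix a smooth function $\chi$ with $0\le\chi'\le2$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $\chi(z)\le e^{az}$ and $\chi'(z)\le2e^{az}$. The two priors are $\gamma$ and
$$Q^\varepsilon\propto(1+\psi)\,\gamma,\qquad\psi(x)=\varepsilon\cos(\Omega x^1)\,\chi(x^d-a).$$
If $\varepsilon\Omega^2$ is below a universal constant, then $Q^\varepsilon\in\mathcal S(\frac12,4)$ and $\frac12\le dQ^\varepsilon/d\gamma\le\frac32$. Until the last paragraph of the proof, $Y$ has its law under the prior $\gamma$.

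Define
$$F(y)=\mathbb E_\gamma[\cos\Omega X_0^1\mid Y=y]=e^{-(1-\rho)\Omega^2/2}\cos(\Omega\rho y^1),$$
$$\varphi(x)=\chi(-\sqrt{\bar\alpha_1}\,x^d-a),\qquad\Psi(x,y)=-\mathrm{sign}(F(y))\,\varphi(x).$$
Let $\bar\chi=\mathbb E\chi(G-a)$, so that $\bar\chi\ge ce^{-a^2/2-2a}$. Passing from $\gamma$ to $Q^\varepsilon$ changes the posterior mean of $\varphi(X_1)$ by
$$\frac{\varepsilon F(y)}{1+\varepsilon F(y)\bar\chi}\ \mathrm{Cov}_\gamma\big(\chi(X_0^d-a),\,\varphi(X_1)\big).$$

As $v_1\to0$, the covariance tends to $-\bar\chi^2$, because the two limiting functions have disjoint supports. Choose $\eta_0\le a^{-2}$ so that it is at most $-\bar\chi^2/2$ whenever $v_1\le\eta_0$. Also $\mathbb E|\cos(\Omega\rho Y^1)|\ge1/2$. Hence the true mean of $\Psi(X_1,Y)$ increases by at least
$$c_1\varepsilon\mathsf S,\qquad\mathsf S=\exp\big(-a^2-4a-(1-\rho)\Omega^2/2\big),\tag{4}$$
where $c_1$ is universal.

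### G.2 Step 2: Linearizing the sampler

Let $\mathbb E$ refer to the reference run. Let $\mathbb E^\varepsilon$ refer to the run that uses the derivatives of $Q^\varepsilon$, with the same law of $Y$. Their likelihood ratio is $\mathsf L=e^{\mathsf M-\mathsf V/2}$, where
$$\mathsf M=\sum_tb_t^\top z_t,\qquad\mathsf V=\sum_t\|b_t\|^2,\qquad b_t=\frac{\sqrt{(1-\alpha_t)\bar\alpha_t}}{\bar\beta_t}\big(D^{Q^\varepsilon}_t-D_t^\gamma\big)(x_t,Y).$$
Stability gives
$$\|b_t\|\le\sqrt{(1-\alpha_t)\bar\alpha_t/\bar\beta_t}\ \,w(x_t,Y)\,m_k(t,x_t).\tag{5}$$

Put $\tilde\psi(\xi)=\psi(\sqrt{\bar\alpha_t}x+\sqrt{\bar\beta_t}\,\xi)$. Given $X_t=x$, the vector $\Xi$ has density $(1+\tilde\psi)/(1+\mathbb E_\gamma\tilde\psi)$ with respect to $\gamma$. Let $\Pi_k$ be the projection in $L^2(\gamma)$ onto polynomials of degree at most $k$. Then
$$m_k\le2\|\Pi_k\tilde\psi\|_{L^2(\gamma)},\qquad m_k\le2\sqrt{\mathrm{Var}_\gamma\tilde\psi}\le C\varepsilon\Omega\sqrt{\bar\beta_t},\tag{6}$$
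where the last step is the Gaussian Poincaré inequality. Since $\sum_t(1-\alpha_t)\bar\alpha_t\le1$, we get $\mathbb E\mathsf V\le C\Gamma^2\varepsilon^2\Omega^2$.

We have $\mathbb E\mathsf L=1$, $\mathbb E\mathsf M=0$ and $\mathsf L-1-\log\mathsf L\ge0$. Therefore
$$\mathbb E|\mathsf L-1-\mathsf M|\le\mathbb E(\mathsf L-1-\log\mathsf L)+\tfrac12\mathbb E\mathsf V=\mathbb E\mathsf V .$$
As $|\Psi|\le1$, this gives
$$|\mathbb E^\varepsilon\Psi-\mathbb E\Psi|\le|\mathbb E[\Psi\mathsf M]|+C\Gamma^2\varepsilon^2\Omega^2.\tag{7}$$

By Definition 2(a), the reference run satisfies
$$\sqrt{\bar\alpha_1}\,x_1^d=\sqrt{\bar\alpha_t}\,x_t^d+\sum_{i=2}^t\sqrt{\bar\alpha_{i-1}}\,\sigma_iz_i^d .$$
The sum has variance at most $\bar\beta_t+\eta$, because $1/\alpha_i\le1+\eta$. Gaussian integration by parts, together with $\chi'(z)\le2e^{az}$ and $\eta a^2\le1$, yields
$$\big\|\mathbb E[\Psi z_t\mid x_t,Y]\big\|\le C\sqrt{\bar\alpha_{t-1}}\,\sigma_t\,r_t(x_t),\qquad r_t(x)=\exp\big(-a^2-a\sqrt{\bar\alpha_t}\,x^d+a^2\bar\beta_t/2\big).$$
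Combine this with (5). Since $(1-\alpha_t)\bar\alpha_{t-1}=\bar\beta_t-\bar\beta_{t-1}$ and $\sum_t(\bar\beta_t-\bar\beta_{t-1})/\sqrt{\bar\beta_t}\le2$,
$$|\mathbb E[\Psi\mathsf M]|\le C\,\Gamma\,\sup_{t,x}\,r_t(x)\,m_k(t,x).\tag{8}$$

### G.3 Step 3: Bounding every step

Write $\beta=\bar\beta_t$ and $\tilde\psi=\varepsilon\,\tilde c(\xi^1)\,\tilde\chi(\xi^d)$, where $\tilde c$ is the cosine factor. By (6),
$$m_k\le2\varepsilon\,\|\Pi_k\tilde c\|\,\|\Pi_k\tilde\chi\|,$$
with norms in $L^2(\gamma)$.

**Low noise, $\beta\le\frac12$.** We have $\|\tilde c\|\le1$ and $\|\tilde\chi\|\le\exp(-a^2+a\sqrt{\bar\alpha_t}x^d+a^2\beta)$. The dependence on $x$ cancels against that of $r_t$, and
$$r_tm_k\le2\varepsilon\,e^{-5a^2/4}\le2\varepsilon\mathsf S\,e^{4a-a^2/8}.\tag{9}$$
The last step uses $a^2\ge4(1-\rho)\Omega^2$.

**High noise, $\beta\ge\frac12$.** Put $\theta=\rho/40$. The first identity in (2) gives
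$$\|\Pi_k\tilde c\|^2\le e^{-\Omega^2\beta}\sum_{j\le k}\frac{(\Omega^2\beta)^j}{j!}\le\theta^{-k}e^{-(1-\theta)\Omega^2\beta}.$$
The second identity gives $\sum_{j\le k}h_j(z)^2\le2\theta^{-k}e^{\theta z^2}$. Hence
$$\|\Pi_k\tilde\chi\|\le\mathbb E\Big[\tilde\chi(G)\Big(\sum_{j\le k}h_j(G)^2\Big)^{1/2}\Big]\le C\theta^{-k/2}\exp\Big(-a^2+a\sqrt{\bar\alpha_t}\,x^d+\big(\tfrac12+\theta\big)a^2\beta\Big).$$
Again $x$ cancels, and $r_tm_k\le C\varepsilon\mathsf S\,\theta^{-k}e^{4a+E(\beta)}$, where
$$E(\beta)=-a^2+\tfrac12(1-\rho)\Omega^2+\beta\big[(1+\theta)a^2-\tfrac12(1-\theta)\Omega^2\big].$$
Since $(1-\rho)\Omega^2\le a^2\le5\Omega^2$,
$$E(1)\le\big(\tfrac{11}2\theta-\tfrac\rho2\big)\Omega^2,\qquad E(\tfrac12)\le\big(\tfrac{11}4\theta-\tfrac14\big)\Omega^2 .$$
Both values are at most $-\rho\Omega^2/6$, and $E$ is affine. Using $4a\le9\Omega$, we obtain
$$r_tm_k\le C\varepsilon\mathsf S\,(40/\rho)^k\,e^{9\Omega-\rho\Omega^2/6}.\tag{10}$$

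**Conclusion.** Choose $C_1$ large, and then $C_2$ large in terms of $\bar\sigma$. By (9) and (10), the right-hand side of (8) is then at most $c_1\varepsilon\mathsf S/4$. Next take $\varepsilon=c_2\mathsf S/(\Gamma^2\Omega^2)$ with $c_2$ small. This meets the requirement of Step 1, and it makes the last term of (7) at most $c_1\varepsilon\mathsf S/4$.

The sampler's mean of $\Psi$ thus changes by at most $c_1\varepsilon\mathsf S/2$. By (4), the true mean changes by at least $c_1\varepsilon\mathsf S$. So for one of the two priors,
$$\mathbb E_Y\mathrm{TV}(Q_{1|Y},P_{1|Y})\ge c\,\varepsilon\mathsf S .$$

The law of $Y$ under $Q^\varepsilon$ has density at least $1/2$ with respect to its law under $\gamma$. Hence the same bound holds, with a smaller $c$, when $Y$ is drawn under that prior. Pinsker's and Jensen's inequalities give
$$\mathbb E_Y\mathrm{KL}(Q_{1|Y}\|P_{1|Y})\ge\frac{c\,\mathsf S^4}{\Gamma^4\Omega^4}.$$
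Finally, $\mathsf S\ge ce^{-2a^2}$, $a^2\le C\sigma_y^2k+C\log2\Gamma$ and $\Omega^2\le Ck\Gamma$, with $C$ depending only on $\bar\sigma$. This proves the theorem. ∎

## H Proof of Proposition 2

Split vectors into observed and hidden parts, marked ${\rm o}$ and ${\rm h}$. Polynomial regression returns
$$D^{\rm o}=y,\qquad D^{\rm h}=\sqrt{\bar\alpha_t}\,x^{\rm h}+\sqrt{\bar\beta_t}\,\pi_x(\xi),\qquad\xi=\frac{y-\sqrt{\bar\alpha_t}\,x^{\rm o}}{\sqrt{\bar\beta_t}},$$
where $\pi_x$ is the regression polynomial of $\Xi^{\rm h}$ on $\Xi^{\rm o}$. For the prior $\gamma$ we have $\pi_x=0$, which gives Definition 2(a).

For a prior as in Definition 2(b), the conditional density of $\Xi$ with respect to $\gamma$ is at least $1/3$. By the normal equations,
$$\|\pi_x\|_{L^2(\gamma)}^2\le3\,\mathbb E\big[\|\pi_x(\Xi^{\rm o})\|^2\mid X_t=x\big]=3\,\mathbb E\big[\langle\Xi^{\rm h},\pi_x(\Xi^{\rm o})\rangle\mid X_t=x\big]\le3m_k\|\pi_x\|_{L^2(\gamma)} .$$
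The last step holds because $\langle\Xi^{\rm h},\pi_x(\Xi^{\rm o})\rangle$ has degree at most $k$, Gaussian mean zero and Gaussian norm $\|\pi_x\|_{L^2(\gamma)}$.

Take $w=\|\pi_x(\xi)\|/m_k$, with $w=0$ if $m_k=0$. If $\xi$ were standard Gaussian and independent of $x$, we would have $\mathbb Ew^2\le9$ and $(\mathbb Ew^4)^{1/2}\le9\cdot3^k$.

It remains to compare the reference run with this ideal law. Put $N_t=(x_t^{\rm o}-\sqrt{\bar\alpha_t}Y)/\sqrt{\bar\beta_t}$. By (1),
$$N_{t-1}=\frac{N_t}{\sqrt{1+\eta}}+\sqrt\eta\,z_t^{\rm o},\qquad N_T=\sqrt{1+1/v_T}\;x_T^{\rm o}-\frac Y{\sqrt{v_T}}.$$
So $(Y,N_t)$ is a centered Gaussian vector whose covariance tends to the identity, uniformly in $t$, as $\eta,1/v_T\to0$. The pair $(x_t^{\rm o},\xi)$ is an orthogonal transform of $(Y,N_t)$, and it is independent of $x_t^{\rm h}$. Its $\chi^2$-divergence from the standard Gaussian therefore tends to zero uniformly in $t$.

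By Cauchy–Schwarz, $\mathbb Ew^2\le9+9\cdot3^k\,o(1)$ along the reference run. This is at most $16$ once $\eta$ and $1/v_T$ are small enough. ∎
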